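# Gaussian sketches with an optimal covariance are nearly minimax for low-rank approximation with prior information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior information on a matrix can be passed to the randomized singular value decomposition through the covariance of its Gaussian test vectors. Existing results bound the error for a given covariance. They do not say which covariance is best, or whether another kind of sketch could use the same information better. We answer both questions for priors that constrain the dominant rank-$k$ part arbitrarily and the remainder by a convex set. For any random sketch with $\ell$ columns, a Gaussian sketch with $s>\ell+k+2$ columns and a suitable covariance matches its worst-case weighted mean-square error within a factor $1+\theta\ell/(s-k-2)$. Here $\theta\le 2$ for the standard priors, and $\theta=1$ when the dominant singular values are unrestricted. The factor is asymptotically sharp for $\theta=1$, and without convexity no finite factor exists. Dimension-free comparisons hold in every unitarily invariant norm, and against sketches that succeed only with small probability. The covariance solves a deterministic design problem, which we reduce to a convex program. We work out two priors motivated by data assimilation.

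**MSC codes:** 65F55, 68W20, 62C20, 60B20.

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ and a test matrix, or *sketch*, $\Omega\in\mathbb R^{n\times \ell}$, the randomized singular value decomposition (RSVD) approximates $A$ by $\Pi(A\Omega)A$. Here $\Pi(\cdot)$ is the orthogonal projector onto the column space. We study the design problem
$$
\inf_{\Omega}\ \sup_{A\in\mathcal A}\ \mathbb E\,\big\|[I-\Pi(A\Omega)]A\big\|^2, \tag{1.1}
$$
where the infimum runs over all probability laws and the class $\mathcal A$ encodes what is known about $A$. We write $A=A_k+\overline A_k$, where $A_k=U_k\Sigma_kV_k^\top$ is the truncated SVD, and denote the trailing singular values by $\overline\Sigma_k$. We also consider the error $\|[I-\Pi(A\Omega)]A_k\|_F^2$ on the dominant part. It bounds the excess of the squared Frobenius error over the optimal value $\|\overline\Sigma_k\|_F^2$.

When nothing is known about the singular vectors, (1.1) is well understood. Halko, Martinsson and Tropp [8] analyzed the standard Gaussian sketch, and Witten and Candès [17] gave a sharp worst-case analysis in the spectral norm. Epperly and Webber [5] recently proved that this sketch is minimax optimal in the Frobenius norm. Their lower bound averages over rotations of $A$, so it requires a rotation-invariant class.

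In applications, a background covariance or an approximation of $V_k$ is often available, and the symmetry is lost. Boullé and Townsend [1] proposed to exploit such information by drawing the columns of $\Omega$ from $\mathcal N(0,C)$. Further error bounds for this method appear in [4, 12, 13]. Scotto Di Perrotolo, Diouane, Gürol and Vasseur [14] unified several analyses through two coefficients that measure how well $C$ fits $V_k$. The ideal covariance suggested by their bound depends on $V_k$ itself. They therefore propose practical substitutes and compare them numerically on a data assimilation problem. These results are upper bounds for prescribed sketches. They leave open how $C$ should be chosen, and whether a sparse, block-structured or learned sketch could do much better.

In this work, we determine (1.1) for a broad class of priors with no symmetry, up to explicit factors in the error and the number of columns. The main result, Theorem 3.4, has three features.

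- **It compares with every sketch.** Within these factors, any use of the prior can be reproduced by choosing a covariance.
- **It allows the competitor to fail.** A sketch that succeeds with probability $p$ on each matrix is matched *in expectation* by a Gaussian sketch with $O(\ell/p+k)$ columns. This matters because discrete sketches can have infinite worst-case mean error [18].
- **It identifies the covariance.** One minimizes a deterministic error under a constraint on the effective dimension.

To our knowledge, these are the first lower bounds for (1.1) that hold for all sketches under general priors.

The proof extracts a covariance from an arbitrary sketch through a fixed point. It draws on three ideas from statistics: Tyler's equation for a scatter matrix [16], the Godambe–Joshi variance bound [6], and the extremal designs of Kiefer and Wolfowitz [11]. The deterministic error is the surrogate of Dereziński, Liang, Liao and Mahoney [2], who used it to approximate the mean error of sub-Gaussian sketches. We show that it also gives lower bounds for arbitrary sketches.

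Section 2 collects notation and tools. Section 3 presents the general bounds, and Section 4 specializes them to two priors suggested by [14]. Section 5 proves sharpness, and Section 6 concludes.

## 2. Preliminaries

**Notation.** We write $\mathbb S^n_+$ for the positive semi-definite cone, $\preceq$ for its order, $|x|$ for the Euclidean norm, and $\|x\|_M^2=x^\top Mx$. A *sketch* is a random matrix with an arbitrary law. A *Gaussian sketch with covariance* $C\in\mathbb S^n_+$ is $\Gamma=C^{1/2}G$, where $G$ has independent $\mathcal N(0,1)$ entries.

**Residual matrix.** For $M=A^\top A$, let $R(M,\Omega)=A^\top[I-\Pi(A\Omega)]A$. Then
$$
x^\top R(M,\Omega)x=\min_{\omega\in\operatorname{range}(\Omega)}\|x-\omega\|_M^2. \tag{2.1}
$$
Thus $R$ is nondecreasing and positively homogeneous in $M$. It is also the error of the Nyström approximation of $M$, so our results apply to both methods.

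**Ridge residual.** For $M=A^\top A$ and $C=LL^\top$, let
$$
F(M,C)=A^\top(I+ACA^\top)^{-1}A=M(I+CM)^{-1}.
$$
This equals $(M^{-1}+C)^{-1}$ when $M$ is invertible. The Woodbury identity and continuity give
$$
x^\top F(M,C)x=\min_v\ \|x-Lv\|_M^2+|v|^2, \tag{2.2}
$$
$$
F(F(M,C),C')=F(M,C+C'), \tag{2.3}
$$
$$
F(C,M)=L(I+L^\top ML)^{-1}L^\top=C-CF(M,C)C. \tag{2.4}
$$
The matrix $F(M,C)$ is nondecreasing in $M$ and nonincreasing in $C$. For $\lambda\ge1$, both $F(\lambda M,C)$ and $F(M,C/\lambda)$ are at most $\lambda F(M,C)$.

**Effective dimension.** Let
$$
\operatorname{df}(M,C)=\operatorname{tr}\big(CF(M,C)\big)=\sum_j\frac{\lambda_j(L^\top ML)}{1+\lambda_j(L^\top ML)}.
$$
In data assimilation, $F$ is an analysis error covariance and $\operatorname{df}$ counts the degrees of freedom for signal. The function $\operatorname{df}$ is symmetric and continuous, and it is nondecreasing and concave in each argument. It satisfies $\operatorname{df}(M,C)\le\operatorname{tr}(MC)$, and $\operatorname{df}(M,\lambda C)\le\lambda\operatorname{df}(M,C)$ for $\lambda\ge 1$. If $\|x\|_M\le\|x\|_T$ on a subspace of codimension at most $k$, the Courant–Fischer theorem gives
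$$
\operatorname{df}(M,C)\le k+\operatorname{df}(T,C). \tag{2.5}
$$

**Losses.** A *loss* is a nondecreasing, subadditive, positively homogeneous function $\varphi:\mathbb S^n_+\to[0,\infty)$. It is *linear* if $\varphi(X)=\operatorname{tr}(WX)$ for some $W\succeq0$. The linear losses $\operatorname{tr}R$ and $\operatorname{tr}(V_k^\top RV_k)$ are the squared Frobenius errors on $A$ and on $A_k$. The loss $\|R\|_2$ is the squared spectral error. Every unitarily invariant norm of $R$ is a loss.

**Three classical results.** All sets below are finite-dimensional.

- *Kakutani [9].* A set-valued self-map of a compact convex set has a fixed point if its graph is closed and its values are nonempty and convex.
- *Minimax theorem [15].* For a bilinear function on a product of two convex sets, one of them compact, the infimum and supremum commute.
- *Gordon [7].* Let $G$ be an $m\times s$ standard Gaussian matrix and $S$ a closed subset of the unit sphere. Put $w(S)=\mathbb E\max_{a\in S}g^\top a$ with $g\sim\mathcal N(0,I_m)$. Then $\mathbb E\min_{a\in S}|G^\top a|\ge\sqrt{s-1}-w(S)$. Gaussian concentration therefore gives
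$$
\mathbb P\{S\cap\ker G^\top\neq\emptyset\}\le\exp\big(-\tfrac12(\sqrt{s-1}-w(S))_+^2\big). \tag{2.6}
$$

## 3. General minimax bounds for randomized low-rank approximation

We begin with a matrix inequality that associates a covariance with any sketch. Its proof is in Appendix A.

**Theorem 3.1.** *Let $\mathcal T\subset\mathbb S^n_+$ be a compact convex set containing a positive definite matrix $T_0$. Let $\Omega$ be any sketch with $\ell$ columns, and let $0<p\le1$ and $\delta>0$. There exist $C\in\mathbb S^n_+$ and $T_*\in\mathcal T$ such that*
$$
\operatorname{df}(T,C)\le(1+\delta)\,\ell/p\qquad\text{for all }T\in\mathcal T, \tag{3.1}
$$
*and such that, for every $M\in\mathbb S_+^n$, every $t>0$ and every event $\mathcal E$ of probability at least $p$,*
$$
F(M,C/t)\preceq\mathbb E\big[R(M+tT_*+2t\delta T_0,\Omega)\,\big|\,\mathcal E\big]+2t\delta T_0. \tag{3.2}
$$
*If $M\succeq T_*$, then also*
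$$
F(M,C)\preceq\mathbb E\big[R(M+2\delta T_0,\Omega)\,\big|\,\mathcal E\big]+2\delta T_0. \tag{3.3}
$$

The same pair $(C,T_*)$ serves all matrices and all events. The next result shows that Gaussian sketches attain the left-hand sides. It is an auxiliary estimate in the spirit of [2, 3], and we prove the form we need in Appendix B.

**Proposition 3.2.** *Let $\Gamma$ be a Gaussian sketch with covariance $C$ and $s$ columns, and suppose that $\operatorname{df}(M,C)\le d$.*

*(i) If $s\ge d+2$, then $\mathbb E\,R(M,\Gamma)\preceq F(M,C)$.*

*(ii) One has $R(M,\Gamma)\preceq(1+\zeta)F(M,C)$, where the random variable $\zeta\ge0$ satisfies*
$$
\mathbb P\{\zeta>\rho\}\le\exp\Big(-\tfrac12\big(\sqrt{s-1}-\sqrt{(1+1/\rho)d}\big)_+^2\Big),\qquad\rho>0.
$$
*If $d$ is a positive integer and $s\ge12d$, then $\mathbb E\,\zeta\le17d/s$.*

We now specify the prior information.

**Definition 3.3.** A *prior* with parameters $k\ge0$ and $\theta\ge1$ consists of a set $\mathcal T$ as in Theorem 3.1 and an arbitrary family $(\mathcal M_i,\varphi_i)$ of convex subsets of $\mathbb S^n_+$ and losses. We require that $\sup_i\varphi_i(I)<\infty$ and that, for every $i$:

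- **(P1)** for each $M\in\mathcal M_i$ there is $T\in\mathcal T$ with $\|x\|_M\le\|x\|_T$ on a subspace of codimension at most $k$;
- **(P2)** for each $T\in\mathcal T$ there is $M\in\mathcal M_i$ with $T\preceq\theta M$.

The information is that $A^\top A$ belongs to some $\mathcal M_i$. There are three main cases.

**(a) Convex information.** Take the single set $\mathcal M=\mathcal T$. Then $k=0$ and $\theta=1$.

**(b) Low-rank updates.** Take $\mathcal M_S=S+\mathcal T$, where $S$ ranges over any set of positive semi-definite matrices of rank at most $k$. Then $\theta=1$.

**(c) Information on the truncated SVD.** Let $(V_k,\Sigma_k)$ range over any set such that $\|T\|_2\le\gamma^2\sigma_k^2$ for all $T\in\mathcal T$, where $\gamma\le1$. With $P=V_kV_k^\top$, take
$$
\mathcal M_{V_k,\Sigma_k}=\big\{V_k\Sigma_k^2V_k^\top+(I-P)T(I-P):\ T\in\mathcal T\big\}.
$$
Condition (P1) holds on $\ker P$. Moreover, $\|x\|_T\le\gamma|\Sigma_kV_k^\top x|+\|(I-P)x\|_T$, so the Cauchy–Schwarz inequality gives (P2) with $\theta=1+\gamma^2\le2$.

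For a given prior, define the *risk at level $p$* of a sketch by
$$
\mathcal R_p(\Omega)=\sup_i\ \sup_{M\in\mathcal M_i}\ \inf_{\mathbb P(\mathcal E)\ge p}\ \mathbb E\big[\varphi_i(R(M,\Omega))\,\big|\,\mathcal E\big].
$$
Thus $\mathcal R_1$ is the worst-case mean error. If the error is at most $e$ with probability at least $p$ on each matrix, then $\mathcal R_p\le e$. Let $\mathcal G_s$ be the infimum of $\mathcal R_1(\Gamma)$ over Gaussian sketches with $s$ columns and arbitrary covariance. Finally, consider the deterministic design problem
$$
\mathcal V(d)=\inf_{C\succeq0}\Big\{\sup_i\sup_{M\in\mathcal M_i}\varphi_i(F(M,C))\ :\ \max_{T\in\mathcal T}\operatorname{df}(T,C)\le d\Big\}. \tag{3.4}
$$

**Theorem 3.4.** *Fix a prior with parameters $(k,\theta)$. Let $\Omega$ be any sketch with $\ell$ columns, and let $0<p\le1$.*

*(i) If the losses are linear and $s>\ell/p+k+2$, then*
$$
\mathcal G_s\ \le\ \mathcal V(s-k-2)\ \le\ \Big(1+\frac{\theta\,\ell}{p\,(s-k-2)}\Big)\,\mathcal R_p(\Omega).
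$$

*(ii) For arbitrary losses and every $d>\ell/p$,*
$$
\mathcal V(d)\le\Big(1+\frac{\theta\ell}{pd}\Big)\mathcal R_p(\Omega). \tag{3.5}
$$
*If $d$ is an integer and $s\ge12(d+k)$, then $\mathcal G_s\le\big(1+17(d+k)/s\big)\mathcal V(d)$.*

*(iii) If $M\succeq T$ for all $M\in\bigcup_i\mathcal M_i$ and all $T\in\mathcal T$, then the factor in (3.5) can be replaced by $1$.*

*Proof.* Let $C$ be feasible in (3.4). By (P1) and (2.5), $\operatorname{df}(M,C)\le d+k$ for every matrix $M$ of the prior. Proposition 3.2 then gives both upper bounds on $\mathcal G_s$.

For (3.5), choose $\delta$ so small that $t=(1+\delta)\ell/(pd)\le1$, and take $(C,T_*)$ from Theorem 3.1. By (3.1), $\operatorname{df}(T,C/t)\le d$ on $\mathcal T$, so $C/t$ is feasible.

Let $M\in\mathcal M_i$. Since $\mathcal T$ is convex, (P2) provides $M'\in\mathcal M_i$ with $T_*+2\delta T_0\preceq(1+2\delta)\theta M'$. Put $t'=(1+2\delta)\theta t$. Then
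$$
M+tT_*+2t\delta T_0\preceq(1+t')M'',\qquad M''=\frac{M+t'M'}{1+t'}\in\mathcal M_i.
$$
By (3.2) and Jensen's inequality, every event of probability at least $p$ satisfies
$$
\varphi_i(F(M,C/t))\le(1+t')\,\mathbb E\big[\varphi_i(R(M'',\Omega))\,\big|\,\mathcal E\big]+2t\delta\,\varphi_i(T_0).
$$
Take the infimum over $\mathcal E$, then the supremum over $i$ and $M$, and let $\delta\to0$. This proves (3.5), and hence (i) and (ii). For (iii), use $C$ itself, inequality (3.3), and $M+2\delta T_0\preceq(1+2\delta)M$. ∎

For example, suppose $\theta=1$ and consider the spectral norm. Then $17(\ell+k+1)$ Gaussian columns come within a factor $4$ of the mean-square error of the best sketch with $\ell$ columns. The factor tends to $1$ as $s/(\ell+k)\to\infty$. The comparison covariance depends on the prior only through $\mathcal T$, so it serves all dominant parts and all losses at once.

Suppose that, in case (c), $\Sigma_k$ may be scaled up freely and the loss does not depend on it. By monotonicity, discarding small values of $\sigma_k$ changes none of $\mathcal R_p$, $\mathcal G_s$ and $\mathcal V$. We may then let $\gamma\to0$ and take $\theta=1$.

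The objective in (3.4) is convex in $C$, but the constraint is not. For unitarily invariant norms this can be repaired. Assume that all the $\varphi_i$ equal one such norm $\varphi$, and define
$$
\begin{aligned}
\mathcal W(d)=\inf_{X,\,C}\ \ &\sup_i\sup_{M\in\mathcal M_i}\varphi\big((I-X)F(M,C)(I-X)\big)\\
\text{subject to}\ \ &0\preceq X\preceq I,\quad\operatorname{tr}X\le2d,\quad C\succeq0,\quad\max_{T\in\mathcal T}\operatorname{tr}(TC)\le d.
\end{aligned} \tag{3.6}
$$
This is a convex program, because $(y,H)\mapsto y^\top H^{-1}y$ is jointly convex for $H\succ0$.

**Theorem 3.5.** *For every $d>0$,*
$$
\tfrac14\mathcal V(5d)\le\mathcal W(d)\le(1+6\theta)\mathcal V(d).
$$
*The first inequality is realized by the covariances $C+\beta P_X$ as $\beta\to\infty$, where $P_X$ projects onto the eigenvectors of $X$ with eigenvalue above $1/2$.*

*Proof.* Let $(X,C)$ be feasible in (3.6). Then $\operatorname{rank}P_X\le4d$. By (2.5) and symmetry, $\operatorname{df}(T,C+\beta P_X)\le5d$ on $\mathcal T$. Equations (2.2) and (2.3) give
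$$
F(M,C+\beta P_X)\preceq(I-P_X)F(M,C)(I-P_X)+\beta^{-1}I.
$$
Since $I-P_X=(I-X)D$ with $\|D\|_2\le2$, the first inequality follows.

Conversely, let $C$ be feasible in (3.4) with finite objective $w$, and fix $T\in\mathcal T$. The matrix $J=F(C,T)$ satisfies $\operatorname{tr}(TJ)\le d$. By (2.2) and (2.4),
$$
x^\top F(M,J)x=\min_v\ \|x-Lv\|_M^2+|v|^2+\|Lv\|_T^2\ \le\ x^\top F(M+2T,C)x+2\|x\|_T^2.
$$
Condition (P2) and convexity give $\varphi(F(M+2T,C))\le(1+2\theta)w$ and $\varphi(F(T,C))\le\theta w$.

Let $P'$ project onto the eigenvectors of $T^{1/2}CT^{1/2}$ with eigenvalue above $1$. Its rank is at most $2d$, and $T\preceq2F(T,C)+T^{1/2}P'T^{1/2}$. For $X=\Pi(T^{1/2}P')$, it follows that $\varphi((I-X)T(I-X))\le2\theta w$. Hence $(X,J)$ has objective at most $(1+6\theta)w$ in (3.6).

Consider the pairs $(X,J)$ that satisfy this bound and the first three constraints of (3.6). They form a convex set, which for each $T$ contains a pair with $\operatorname{tr}(TJ)\le d$. By the minimax theorem, for each $\varepsilon>0$ it contains one pair with $\operatorname{tr}(TJ)\le(1+\varepsilon)d$ for all $T$. Dividing $J$ by $1+\varepsilon$ makes this pair feasible and increases the objective by at most the same factor. ∎

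## 4. Particular priors and their covariance matrices

We apply Theorem 3.4 to the two kinds of information considered in [14]: an approximate singular subspace and a background covariance.

### 4.1. An available approximation of $V_k$

Let $\widehat V_k$ have orthonormal columns, let $\widehat P=\widehat V_k\widehat V_k^\top$, and let $\widehat\Sigma_k$ be diagonal with smallest entry $\hat\sigma_k>0$. The authors of [14] propose the covariance $L_\beta^2$, where
$$
L_\beta=\widehat V_k\widehat\Sigma_k\widehat V_k^\top+\beta\hat\sigma_k(I-\widehat P).
$$
In their experiments, $\beta=0.01$ outperforms both $\beta=0$ and $\beta=1$. We show that a small positive $\beta$ is optimal among all sketches, up to a constant. Write $\|\sin\Theta\|_F=\|(I-\widehat P)V_k\|_F$.

**Corollary 4.1.** *(i) For every $A$ and $\beta>0$, the sketch $L_\beta G$ with $s>2k+2$ columns satisfies*
$$
\mathbb E\,\big\|[I-\Pi(AL_\beta G)]A_k\big\|_F^2\le\frac{\|\sin\Theta\|_F^2+k\beta^2}{s-2k-2}\,\|\overline\Sigma_k\|_F^2.
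$$
*(ii) Consider this loss on the matrices with $\|\sin\Theta\|_F\le\Delta\le1$ and $\|\overline\Sigma_k\|_F\le1\le\sigma_k$. If $n\ge2k+4\ell/p$, every sketch with $\ell$ columns has $\mathcal R_p(\Omega)\ge p\Delta^2/(8\ell)$.*

*Proof.* (i) By homogeneity, it suffices to bound the left-hand side by the displayed fraction when $\|\overline\Sigma_k\|_F\le1$. Put $d=s-2k-2$ and $C=d(\beta\hat\sigma_k)^{-2}L_\beta^2$. This rescaling does not change the range of the sketch. Two applications of (2.5) give $\operatorname{df}(M,C)\le2k+d$. By Proposition 3.2,
$$
\mathbb E\,R\preceq F(M,C)\preceq C^{-1}\preceq d^{-1}(\beta^2\widehat P+I-\widehat P).
$$
Now take the trace against $V_kV_k^\top$.

(ii) This is case (c) with $\mathcal T=\{T\succeq0:\operatorname{tr}T\le1\}$ and $\theta=1$. Let $C$ be feasible for $d=2\ell/p$. The constraint at $T=I/n$ gives $\lambda_{n-k}(C)\le dn/(n-k-d)\le2d$. Hence there is a unit vector $y\perp\widehat V_k$ with $y^\top Cy\le2d$.

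Form $V_k$ from $\widehat V_k$ by replacing $\hat v_1$ with $v=\sqrt{1-\Delta^2}\,\hat v_1+\Delta y$. Take $T=hh^\top$, where $h$ is a unit vector orthogonal to $v$ in $\operatorname{span}(\hat v_1,y)$. Then $M\succeq vv^\top+hh^\top\succeq yy^\top$, so
$$
v^\top F(M,C)v\ge\frac{\Delta^2}{1+y^\top Cy}\ge\frac{\Delta^2}{1+2d}.
$$
Inequality (3.5) now gives $\mathcal R_p(\Omega)\ge\frac23\Delta^2/(1+2d)\ge p\Delta^2/(8\ell)$. ∎

For $s\ge4k+4$ and large $n$, the minimax error is therefore of order $\Delta^2/s$. Any $0<\beta\le\Delta/\sqrt k$ attains this order. In contrast, the bound of [14] contains a term $\tau_k^2$ that does not decrease with $s$.

### 4.2. A background covariance

The preconditioned Hessian in variational data assimilation has the form $I+\Phi$. The matrix $\Phi$ has low rank and is dominated by a multiple of the background covariance. We absorb this multiple into a matrix $B\succ0$ with eigenvalues $b_1\ge\dots\ge b_n$, and consider the spectral Nyström error on
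$$
\{M=I+\Phi:\ 0\preceq\Phi\preceq B,\ \operatorname{rank}\Phi\le k\},\qquad k\ge1.
$$
By monotonicity, the risks are the same if we only know that $M\preceq I+\Phi$, in which case the identity cannot be subtracted. Define the water-filling covariance
$$
C_e=\big(e^{-1}I-(I+B)^{-1}\big)_+,
$$
where $(\cdot)_+$ sets negative eigenvalues to zero. For $0<d<n$, let $e(d)$ be the unique solution of $\operatorname{df}(I,C_e)=d$.

**Corollary 4.2.** *(i) Every sketch with $\ell<pn$ columns has $\mathcal R_p(\Omega)\ge e(\ell/p)$.*

*(ii) For $1\le\ell<n$, the Gaussian sketch with covariance $C_{e(\ell)}$ satisfies $\mathbb E\,R\preceq e(\ell)I$ with $\ell+k+2$ columns. It satisfies $\mathbb E\|R\|_2\le2e(\ell)$ with $17(\ell+k)$ columns.*

*(iii) If $b_j=b_1j^{-\alpha}$ with $\alpha>0$, then $e(\ell)\le\max\{2,(2b_\ell)^{1/(1+\alpha)}\}$. If also $b_{2s+1}\ge1>b_n$, the Gaussian sketch with $s$ columns and covariance $B^\nu$, $\nu>0$, has*
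$$
\mathcal R_1(\Gamma)\ge b_{2s+1}^{\nu/(1+\nu)}/(1+2^\alpha).
$$

*Proof.* This is case (b) with $\mathcal T=\{I\}$. Given $y\ne0$, put $z=(I+B)^{-1}y$. The matrix $\Phi=Bzz^\top B/(z^\top Bz)$ is admissible and satisfies $(I+\Phi)z=y$. Hence $\min_\Phi y^\top(I+\Phi)^{-1}y=y^\top(I+B)^{-1}y$.

The objective in (3.4) is therefore at most $e$ exactly when $C\succeq e^{-1}I-(I+B)^{-1}$. By Weyl's monotonicity theorem, $C_e$ minimizes $\operatorname{df}(I,C)$ among such $C\succeq0$. Thus $\mathcal V(d)=e(d)$, which is continuous in $d$. Theorem 3.4(iii) and Proposition 3.2 give (i) and (ii).

For $e\ge2$, the matrix $C_e$ has at most $\ell(2b_\ell/e)^{1/\alpha}$ nonzero eigenvalues, each at most $1/e$. This gives the bound on $e(\ell)$.

For the last claim, let $\mu=b_{2s+1}^{\nu/(1+\nu)}$, and let $j>2s+1$ be the first index with $b_j\le\mu$. Then $b_j\ge2^{-\alpha}\mu$. Work in the eigenbasis of $B$, and let $\Phi$ have the single nonzero entry $\Phi_{jj}=b_j$. If $g^\top$ is row $j$ of $\Gamma$ and $Y$ holds the other rows, (2.1) gives
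$$
R_{jj}=\big((1+b_j)^{-1}+g^\top(Y^\top Y)^{-1}g\big)^{-1}.
$$
The first $2s+1$ rows show that $Y^\top Y\succeq b_{2s+1}^\nu W$, where $W$ is a Wishart matrix with $\mathbb E\,W^{-1}=I_s/s$. So the quadratic form has mean at most $(b_j/b_{2s+1})^\nu\le1/\mu$. Jensen's inequality completes the proof. ∎

The covariances $B$ and $B^2$ tested in [14] correspond to $\nu=1$ and $\nu=2$. When $\alpha>1$, their worst-case error on this prior exceeds that of $C_e$ by a factor that is unbounded as $b_s\to\infty$.

## 5. Sharpness of the bounds

The two examples below are of type (c), with $k=1$, with $\sigma_1$ arbitrarily large, and with the loss $\|[I-\Pi(A\Omega)]A_1\|_F^2$.

**Proposition 5.1.** *(i) Let $b\ge2$, $r\ge6$ and $s\ge3$ be integers, let $pb\in\{1,\dots,b\}$, and let $\varepsilon>0$. There are a prior with $\theta=1$ and a sketch with $\ell=pbr$ columns such that $\mathcal G_s>0$ and*
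$$
\mathcal G_s\ge\Big(1+\frac{(b-1)(r-2)}{s-2}-\varepsilon\Big)\mathcal R_p(\Omega).
$$
*(ii) If $\mathcal T$ is allowed to consist of two positive definite matrices, then for every $s$ the ratio $\mathcal G_s/\mathcal R_1(\Omega)$ can be arbitrarily large, with $\ell=6$.*

Since $(b-1)(r-2)\sim\ell/p$ as $b,r\to\infty$, part (i) matches Theorem 3.4(i), including the dependence on $p$.

*Proof.* Let $a$ be the dominant right singular vector. As $\sigma_1\to\infty$, the loss increases to
$$
\inf\{\|\omega-a\|_T^2:\ \omega\in\operatorname{range}(\Omega),\ a^\top\omega=1\}. \tag{5.1}
$$
In both parts, we split $\mathbb R^n$ into orthogonal blocks $E_j$ of dimension $N$, with projectors $P_j$, and let $N\to\infty$.

*Gaussian sketches.* Let $\Gamma$ have covariance $C$. Let $c_j$ be the smallest eigenvalue of the diagonal block $C_{jj}$, with unit eigenvector $f_j\in E_j$. Block $j$ of $\Gamma$ can be written as $C_{jj}^{1/2}G_j$, where the $G_j$ are possibly dependent $N\times s$ standard Gaussian matrices. Put $\chi_j=|G_j^\top f_j|$ and $\varsigma_j=\sigma_{\min}(G_j)$. For $\omega=\Gamma z$ we have $|P_i\omega|\ge\sqrt{c_i}\,\varsigma_i|z|$ and $|f_j^\top\omega|\le\sqrt{c_j}\,\chi_j|z|$. Hence
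$$
|P_i\omega|\ge\varsigma_i\,|f_j^\top\omega|/\chi_j\qquad\text{whenever }c_i\ge c_j. \tag{5.2}
$$
Here $\chi_j^2$ is chi-squared with $s$ degrees of freedom, and $\varsigma_j^2/N\to1$ in probability. These marginal laws do not depend on $C$.

*Block sketches.* Let $\Omega_j$ consist of $r\ge3$ standard Gaussian columns in $E_j$. For a unit vector $f\in E_j$, put $g=\Omega_j^\top f$. Then $\operatorname{range}(\Omega_j)$ contains
$$
\omega=\sqrt2\,\Omega_jg/|g|^2=\sqrt2(f+w),\qquad\mathbb Ew=0,\qquad\mathbb E\,ww^\top=\frac{P_j-ff^\top}{r-2}. \tag{5.3}
$$

(i) Use blocks $E_0,\dots,E_b$. Allow $a=(f+y)/\sqrt2$ for unit vectors $y\in E_0$ and $f\in E_j$, $j\ge1$. With $\beta=4/(r-2)$, let $\mathcal T$ be the convex hull of the matrices
$$
T_0=N^{-1/2}P_0+N^{-1}\sum_{j\ge1}P_j,\qquad T_{j,h}=T_0-N^{-1}P_j+\beta hh^\top,
$$
where $j\ge1$ and $h\in E_j$ is a unit vector. Let $\Omega$ consist of the $\Omega_j$ for $pb$ indices chosen uniformly from $\{1,\dots,b\}$.

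The block containing $f$ is chosen with probability $p$. On this event, (5.3) gives $\omega-a=(f-y)/\sqrt2+\sqrt2w$. On each generator of $\mathcal T$, the conditional mean of $\|\omega-a\|_T^2$ is at most $2/(r-2)+N^{-1/2}$. For $T_{j,h}$ with $f\in E_j$, this uses $2/(r-2)\le1/2$. The mean is linear in $T$, so
$$
\mathcal R_p(\Omega)\le2/(r-2)+N^{-1/2}.
$$

For a Gaussian sketch, choose $j\ge1$ with the smallest $c_j$, and take $a=(f_j+f_0)/\sqrt2$ and $T=T_{j,f_j}$. If $a^\top\omega=1$ and $\xi=f_j^\top\omega$, then $f_0^\top\omega=\sqrt2-\xi$. By (5.2),
$$
\|\omega-a\|_T^2\ge N^{-1/2}\Big(\frac{\varsigma_0|\sqrt2-\xi|}{\chi_0}-1\Big)_+^2+\frac{\xi^2}{N\chi_j^2}\sum_{i\ne0,j}\varsigma_i^2+\beta\Big(\xi-\frac1{\sqrt2}\Big)^2.
$$
Outside any fixed neighborhood of $\xi=\sqrt2$, the first term tends uniformly to infinity in probability. Thus (5.1) is at least $2(b-1)/\chi_j^2+\beta/2-o_{\mathbb P}(1)$, uniformly in $C$. Fatou's lemma gives
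$$
\liminf_{N\to\infty}\mathcal G_s\ge\frac{2(b-1)}{s-2}+\frac2{r-2},
$$
which proves (i).

(ii) Use two blocks, allow $a=(f+f')/\sqrt2$ for unit vectors $f\in E_1$ and $f'\in E_2$, and take $\mathcal T=\{P_j/N+I/N^2:j=1,2\}$. Let $\Omega=[\Omega_1,\Omega_2]$ with $r=3$. Applying (5.3) in the block that $T$ penalizes less gives $\mathcal R_1(\Omega)\le3/N$.

For a Gaussian sketch, assume $c_1\ge c_2$, and take $a=(f_1+f_2)/\sqrt2$ and $T=P_1/N+I/N^2$. By (5.2), $a^\top\omega=1$ implies $|P_1\omega|\ge\sqrt2\,\varsigma_1/(\chi_1+\chi_2)$. Therefore $\liminf\mathcal G_s\ge2/\mathbb E(\chi_1+\chi_2)^2\ge1/(2s)$, by Fatou's lemma and Jensen's inequality. ∎

## 6. Conclusions

For the priors of Definition 3.3, the search over all random sketches reduces to the choice of one covariance matrix. The cost of this reduction is independent of the dimension, and for linear losses with $\theta=1$ we have determined it asymptotically. The design problem (3.4) confirms that the low-rank update of [14] is optimal up to a constant. It also shows that a background covariance should be used through water-filling when worst-case accuracy is the goal.

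The lower bounds concern the range finder and the Nyström approximation with a sketch chosen before $A$ is applied. They do not cover adaptive choices of the test vectors. The best constants for nonlinear losses remain open. The cost of solving (3.6) depends on how the prior is described, and we make no general complexity claim.

## Appendix A. Proof of Theorem 3.1

For $H\succ0$, define
$$
J(H)=H^{-1/2}\,\mathbb E\big[\Pi(H^{1/2}\Omega)\big]\,H^{-1/2}.
$$
Then $0\preceq J(H)\preceq H^{-1}$ and $\operatorname{tr}(HJ(H))\le\ell$. The rank of $H^{1/2}\Omega$ does not depend on $H$, so $J$ is continuous by dominated convergence. We first choose the metric $H$ and the covariance together.

**Lemma A.1.** *There exist $C\succeq0$ and $T_*\in\mathcal T$ such that (3.1) holds and, with $Q=F(T_*,\delta C)$,*
$$
F(C,Q)=p^{-1}J(Q+\delta T_0). \tag{A.1}
$$

*Proof.* Let $\Lambda=(1+\delta)/(p\delta^2)$ and $\mathcal C=\{C:0\preceq C\preceq\Lambda T_0^{-1}\}$. For $(T,C)\in\mathcal T\times\mathcal C$, put $Q=F(T,\delta C)$ and
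$$
\Psi(T,C)=p^{-1}J(Q+\delta T_0)+CF(Q,C)C.
$$
By (2.3), $F(Q,C)=F(T,(1+\delta)C)$. Applying (2.4) to $(1+\delta)C$ shows that $CF(Q,C)C\preceq C/(1+\delta)$. Therefore
$$
0\preceq\Psi(T,C)\preceq\Big(\frac1{p\delta}+\frac\Lambda{1+\delta}\Big)T_0^{-1}=\Lambda T_0^{-1}.
$$

Consider the set-valued map
$$
(T,C)\longmapsto\Big(\operatorname*{arg\,max}_{T'\in\mathcal T}\operatorname{df}(T',C)\Big)\times\{\Psi(T,C)\}
$$
on $\mathcal T\times\mathcal C$. Its graph is closed by continuity. Its values are nonempty and convex because $\operatorname{df}(\cdot,C)$ is concave. Kakutani's theorem gives a fixed point $(T_*,C)$. By (2.4), the equation $C=\Psi(T_*,C)$ is (A.1).

Since $T_*$ is a maximizer, every $T\in\mathcal T$ satisfies
$$
\frac{\operatorname{df}(T,C)}{1+\delta}\le\frac{\operatorname{df}(T_*,C)}{1+\delta}\le\operatorname{tr}\big(CF(T_*,(1+\delta)C)\big)=\operatorname{df}(Q,C)=\operatorname{tr}\big(QF(C,Q)\big)\le\frac\ell p.
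$$
The last step uses (A.1) and $\operatorname{tr}(HJ(H))\le\ell$. ∎

The next lemma bounds the mean of any vector selected from the sketch in terms of its variance. Write $C=LL^\top$, and let $\mathbb E_{\mathcal E}$ denote expectation conditional on $\mathcal E$.

**Lemma A.2.** *Let $(C,T_*)$ be as in Lemma A.1, and let $\mathbb P(\mathcal E)\ge p$. Let $\omega$ be a bounded random vector in $\operatorname{range}(\Omega)$, and put $\bar\omega=\mathbb E_{\mathcal E}\,\omega$. Then $\bar\omega=Lv$ for some $v$ with*
$$
|v|^2\le\mathbb E_{\mathcal E}\|\omega-\bar\omega\|_{T_*}^2+\delta\,\mathbb E_{\mathcal E}\|\omega\|_{T_0}^2.
$$

*Proof.* Let $H=Q+\delta T_0$ and $\Pi=\Pi(H^{1/2}\Omega)$. Since $\Pi H^{1/2}\omega=H^{1/2}\omega$, every $z\in\mathbb R^n$ satisfies
$$
2z^\top\omega=2(\Pi H^{-1/2}z)^\top H^{1/2}\omega\le|\Pi H^{-1/2}z|^2+\|\omega\|_H^2.
$$
Conditioning on $\mathcal E$ increases the mean of a nonnegative variable by at most a factor $1/p$. Hence (A.1) gives
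$$
2z^\top\bar\omega-z^\top F(C,Q)z\le\mathbb E_{\mathcal E}\|\omega\|_H^2\qquad\text{for all }z.
$$

By (2.4), $F(C,Q)=DD^\top$ with $D=L(I+L^\top QL)^{-1/2}$. Maximizing over $z$ shows that $\bar\omega=Du$ for some $u$ with $|u|^2\le\mathbb E_{\mathcal E}\|\omega\|_H^2$. Put $v=(I+L^\top QL)^{-1/2}u$. Then $\bar\omega=Lv$ and
$$
|v|^2=|u|^2-\|\bar\omega\|_Q^2\le\mathbb E_{\mathcal E}\|\omega-\bar\omega\|_Q^2+\delta\,\mathbb E_{\mathcal E}\|\omega\|_{T_0}^2.
$$
The claim follows from $Q\preceq T_*$. ∎

**Proof of Theorem 3.1.** Take $(C,T_*)$ from Lemma A.1, which gives (3.1). Fix $x\in\mathbb R^n$. Let $\omega$ be the minimizer in (2.1) for the positive definite matrix $M_t=M+tT_*+2t\delta T_0$. This vector is measurable and bounded. With $\bar\omega$ and $v$ from Lemma A.2, equation (2.2) gives
$$
x^\top F(M,C/t)x\le\|x-\bar\omega\|_M^2+t\,\mathbb E_{\mathcal E}\|\omega-\bar\omega\|_{T_*}^2+t\delta\,\mathbb E_{\mathcal E}\|\omega\|_{T_0}^2. \tag{A.2}
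$$
For every $S\succeq0$, we have the bias–variance identity
$$
\mathbb E_{\mathcal E}\|x-\omega\|_S^2=\|x-\bar\omega\|_S^2+\mathbb E_{\mathcal E}\|\omega-\bar\omega\|_S^2. \tag{A.3}
$$
Apply it with $S=M$ and with $S=T_*$, and use $\|\omega\|_{T_0}^2\le2\|x-\omega\|_{T_0}^2+2\|x\|_{T_0}^2$. The right-hand side of (A.2) is then at most $\mathbb E_{\mathcal E}\|x-\omega\|_{M_t}^2+2t\delta\|x\|_{T_0}^2$. This proves (3.2).

If $M\succeq T_*$, take $t=1$ and let $\omega$ be the minimizer for $M+2\delta T_0$. By (A.3), the first two terms of (A.2) sum to at most $\mathbb E_{\mathcal E}\|x-\omega\|_M^2$. This proves (3.3). ∎

## Appendix B. Proof of Proposition 3.2

Let $M=A^\top A$ and $K=ACA^\top$, and write $Z=A\Gamma$ as $K^{1/2}G$. Put $\kappa(x)=\operatorname{tr}\big(xK(I+xK)^{-1}\big)$, so that $\kappa(1)=\operatorname{df}(M,C)\le d$.

**Expectation.** For (i), it suffices to show that $\mathbb E[I-\Pi(Z)]\preceq(I+K)^{-1}$. We use the row-deletion argument of [3] and a density computation of the kind found in [10].

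By rotation, take $K=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Sign symmetry makes $\mathbb E\,\Pi(Z)$ diagonal. Zero rows can be discarded, so assume that all $\lambda_j>0$. If $m\le s$, then $\Pi(Z)=I$ almost surely, so assume $m>s$.

Fix $i$ and put $\lambda=\lambda_i$. Write row $i$ of $Z$ as $\sqrt\lambda\,g^\top$. Let $Y$ hold the other rows, let $K'$ be the covariance of its columns, and put $W=Y^\top Y$. The Sherman–Morrison formula gives
$$
1-\Pi(Z)_{ii}=\frac1{1+\lambda X},\qquad X=g^\top W^{-1}g.
$$
Given $W$, the vector $W^{-1/2}g$ has density $(2\pi)^{-s/2}\det(W)^{1/2}e^{-u^\top Wu/2}$. The law of $W$ is invariant under orthogonal conjugation. Hence $X$ has the smooth positive density
$$
f(x)=c\,x^{s/2-1}\,\mathbb E\big[\det(W)^{1/2}e^{-x|y|^2/2}\big],
$$
where $Y=[y,Y']$ and $c$ is a constant.

We have $\det(W)^{1/2}=\det(Y'^\top Y')^{1/2}\,|[I-\Pi(Y')]y|$. Its mean over $Y'$ is a seminorm $\nu(y)$. Absorbing the exponential into the Gaussian law of $y$ gives
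$$
f(x)=c\,x^{(s-3)/2}\det(I+xK')^{-1/2}\,\psi(x),\qquad\psi(x)=\mathbb E\,\nu(y_x),
$$
where $y_x\sim\mathcal N(0,xK'(I+xK')^{-1})$. This covariance increases with $x$ and is at most $I$. Since $\nu$ is convex, $\psi$ is nondecreasing and bounded.

It follows that $h(x)=xf(x)/(1+\lambda x)$ vanishes at $0$ and at infinity, and that
$$
\frac{2xh'(x)}{h(x)}\ge s-1-\kappa(x)-\frac{\lambda x}{1+\lambda x}\ge s-2-\kappa(x)\ge-\kappa'(1)(x-1).
$$
The last step uses the concavity of $\kappa$ and $\kappa(1)\le s-2$. Multiply by $h(x)/x$ and integrate over $(0,\infty)$. Since $\kappa'(1)>0$, we obtain
$$
\mathbb E\,\frac{X-1}{1+\lambda X}\ge0.
$$
With $q=\mathbb E(1+\lambda X)^{-1}$, this reads $(1-q)/\lambda\ge q$. Hence $q\le1/(1+\lambda)$, which proves (i).

**Probability.** Write $\Pi=\Pi(Z)$ and let $\zeta=\|(I-\Pi)K^{1/2}\|_2^2$. Then $\|(I-\Pi)(I+K)^{1/2}\|_2^2\le1+\zeta$. Therefore $I-\Pi\preceq(1+\zeta)(I+K)^{-1}$, and so $R\preceq(1+\zeta)F$.

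If $\zeta>\rho$, there is $w\in\ker Z^\top$ with $w^\top Kw=1$ and $|w|^2\le1/\rho$. The unit vector $K^{1/2}w$ lies in $\ker G^\top$ and in the ellipsoid
$$
\big\{K^{1/2}(I+K)^{-1/2}u:\ |u|^2\le1+1/\rho\big\}.
$$
This ellipsoid has Gaussian width at most $\sqrt{(1+1/\rho)d}$. The tail bound follows from (2.6).

**Mean of $\zeta$.** Split $Z$ into its first $d+2$ columns and the rest. The corresponding variables $\zeta_1$ and $\zeta_2$ are independent, and $\zeta\le\min(\zeta_1,\zeta_2)$. Bounding the spectral norm by the Frobenius norm and using the first part gives $\mathbb E\,\zeta_1\le\kappa(1)\le d$.

Put $r=s-d-3$, so that $r\ge2s/3\ge8d$, and take $\rho=8d/r\le1$. Then $(1+1/\rho)d\le r/4$, and the tail bound gives $\mathbb P\{\zeta_2>\rho\}\le e^{-r/8}\le3/r$. Consequently,
$$
\mathbb E\,\zeta\le\rho+\mathbb E\,\zeta_1\cdot\mathbb P\{\zeta_2>\rho\}\le\frac{11d}r\le\frac{17d}s.\qquad∎
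$$

## References

[1] N. Boullé and A. Townsend, *A generalization of the randomized singular value decomposition*, ICLR, 2022; arXiv:2105.13052.

[2] M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney, *Precise expressions for random projections: Low-rank approximation and randomized Newton*, NeurIPS, 2020; arXiv:2006.10653.

[3] M. Dereziński and E. Rebrova, *Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition*, arXiv:2208.09585.

[4] Y. Diouane, S. Gürol, A. Scotto Di Perrotolo and X. Vasseur, *A general error analysis for randomized low-rank approximation methods*, arXiv:2206.08793.

[5] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096.

[6] V. P. Godambe and V. M. Joshi, *Admissibility and Bayes estimation in sampling finite populations I*, Ann. Math. Statist. 36 (1965).

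[7] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. 1317, Springer, 1988.

[8] N. Halko, P.-G. Martinsson and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. 53 (2011).

[9] S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J. 8 (1941).

[10] C. G. Khatri, *On certain distribution problems based on positive definite quadratic functions in normal vectors*, Ann. Math. Statist. 37 (1966).

[11] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math. 12 (1960).

[12] M. Lynch-Davies and M. Webb, *Sketching outside the Hilbert space for the infinite-dimensional randomised SVD*, arXiv:2610.31333.

[13] D. Persson, N. Boullé and D. Kressner, *Randomized Nyström approximation of non-negative self-adjoint operators*, arXiv:2404.00960.

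[14] A. Scotto Di Perrotolo, Y. Diouane, S. Gürol and X. Vasseur, *A unified error analysis for randomized low-rank approximation with application to data assimilation*, arXiv:2405.04811.

[15] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958).

[16] D. E. Tyler, *A distribution-free M-estimator of multivariate scatter*, Ann. Statist. 15 (1987).

[17] R. Witten and E. Candès, *Randomized algorithms for low-rank matrix factorizations: sharp performance bounds*, Algorithmica 72 (2015).

[18] Y. Yang, *When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective*, arXiv:2611.40805.
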